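\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\eps}{\varepsilon}
\newcommand{\what}[1]{\widehat{#1}}
\newcommand{\Ee}{\mathsf{E}}
\newcommand{\op}{o_{\mathsf{P}}}
\newcommand{\Op}{O_{\mathsf{P}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Pto}{\stackrel{\mathsf{P}}{\to}}
\newcommand{\Dto}{\stackrel{\mathsf{D}}{\to}}

\title{A Short Proof of the Null Limit of the Laplace Transform Test\\
in Vector Multiplicative Error Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a simpler proof of the theorem of Hudecov\'a and Meintanis on the
asymptotic null distribution of their test for the error law in a vector
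multiplicative error model. Each term of the empirical Laplace transform of the
residuals is a $1$-Lipschitz function of the logarithm of the conditional mean,
whatever the argument of the transform and the size of the observation. This
bound and one first-order expansion replace three second-order expansions.
Parseval's identity then reduces the theorem to the central limit theorem for
real martingale differences. The proof uses no second derivatives, no smoothness
in the argument of the transform and no moments of the weight function, so the
theorem also holds under weaker conditions. The limit under alternatives follows
from the same bound.
\end{abstract}

\section{Introduction}

A vector multiplicative error model (vMEM) describes a non-negative multivariate
time series as the componentwise product of its conditional mean and an error with
unit mean \citep{Engle,Cip}. A forecast of the whole conditional distribution
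depends on the law of this error, so a parametric assumption on that law should be
checked against the data.

Tests based on transforms of residuals were studied by \citet{Klar} for GARCH
models and by \citet{MMO} for univariate duration models. For the vMEM,
\citet{HM} use a weighted $L^2$ distance between the empirical Laplace transform
(LT) of the residuals and the LT of the fitted law. Their main result, Theorem~1,
identifies the null limit of this statistic as the integrated square of a Gaussian
process. Their proof, the only one we know, has two parts. The first makes three
second-order Taylor expansions, for the initial values, the parameter of the mean
and the parameter of the error law, and bounds each remainder separately. The
second proves convergence of the finite-dimensional distributions, bounds the
increments of the process, applies a theorem of \citet{IH} on integral functionals
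over compact sets, and finally estimates the integral outside these sets.

This paper proves the same theorem with less. The starting point is that
$s\e^{-s}\le 1$ for $s\ge0$. On the logarithmic scale of the conditional mean, this
inequality gives a Lipschitz bound that involves neither the data nor the argument
of the LT. The initial values then need no expansion, and the two parameters are
handled together by the mean value theorem. The resulting linear term has the same
covariance for every sample size. Parseval's identity therefore finishes the proof
without increment bounds or compact sets.

The theorems and the form of the linear term are due to \citet{HM}, and the tools
that we combine are classical. The inequality $s\e^{-s}\le1$ plays the part of the
condition $\sup_x|x|f(x)<\infty$ on the error density in the theory of residual
empirical processes; see \citet{KL}, where moments of logarithmic derivatives also
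appear. Dominated convergence on shrinking balls is a standard device of
estimation theory \citep[Lemma~4.3]{NM}. Hilbert space methods are usual for
weighted $L^2$ statistics; \citet{HJM} apply them to multivariate GARCH residuals,
under conditions on second derivatives. The truncation of an orthonormal expansion
is the usual route to limit theorems in Hilbert space; see
\citet[Section~1.8]{VW} and, for martingales, \citet{TN}. These arguments are
carried out in full below. The only limit theorems for dependent data that we
quote are the mean ergodic theorem and the central limit theorem for real
stationary martingale differences.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:test} defines the
statistic and states the assumptions and theorems, and Section~\ref{sec:concl}
sums up. All proofs are in the Appendix.

\section{The model and the null hypothesis}\label{sec:model}

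Write $\odot$ and $\oslash$ for componentwise multiplication and division.
Logarithms of vectors are also taken componentwise, and $|\cdot|$ is the Euclidean
norm of a vector or the Frobenius norm of a matrix. Let $\{x_t\}_{t\in\mathbb Z}$
take values in $[0,\infty)^d$, and put $\mathcal F_t=\sigma\{x_s,\ s\le t\}$. The
vMEM is
\begin{equation}\label{vMEM}
x_t=\mu_t(\vartheta_0)\odot\eps_t,\qquad
\mu_t(\vartheta_0)=\Ee(x_t\mid\mathcal F_{t-1}).
\end{equation}
Here $\mu_t(\vartheta)=\mu(\vartheta;x_{t-1},x_{t-2},\dots)$ is known up to the
parameter $\vartheta\in\R^K$. The errors $\eps_t$ are independent non-negative
vectors with a common law $F_\eps$ and with mean $(1,\dots,1)^\top$.

Given a family $\mathcal G=\{G_\varphi;\ \varphi\in\Phi\}$ of laws of non-negative
vectors, with $\Phi\subseteq\R^r$, the null hypothesis is
\[
\mathcal H_0:\ F_\eps=G_{\varphi_0}\quad\text{for some }\varphi_0\in\Phi .
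\]

\section{Test statistic}\label{sec:test}

Only $x_1,\dots,x_T$ are observed. Let $\widetilde\mu_t(\vartheta)$ be the version
of $\mu_t(\vartheta)$ computed from $x_1,\dots,x_{t-1}$ and some initial values,
and let $\what\vartheta_T$ and $\what\varphi_T$ be estimators of the two
parameters. The residuals are
$\what\eps_t=x_t\oslash\widetilde\mu_t(\what\vartheta_T)$. For
$u\in\R^d_+=(0,\infty)^d$ put
\[
\what L_T(u)=\frac1T\sum_{t=1}^T\e^{-u^\top\what\eps_t},\qquad
L_\varphi(u)=\int\e^{-u^\top y}\dd G_\varphi(y),\qquad
\dot L_\varphi(u)=\frac{\partial L_\varphi(u)}{\partial\varphi}.
\]

\subsection{Weight function and norm}

Throughout, $W:\R^d_+\to[0,\infty)$ is integrable. Let $H$ be the separable
Hilbert space $L^2(\R^d_+,W(u)\dd u)$, with inner product
$\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|_W$. It contains all bounded
measurable functions. The statistic of \citet{HM} is
\[
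S_{T,W}=T\,\bigl\|\what L_T-L_{\what\varphi_T}\bigr\|_W^2 .
\]

\subsection{Asymptotics}

In the present notation, the hypotheses of \citet{HM} are as follows. We write
$\partial_k=\partial/\partial\vartheta_k$, and each condition is required for all
values of the indices.
\begin{itemize}
\item[A1] The process $\{x_t\}$ satisfies \eqref{vMEM} and is strictly stationary
and ergodic. There are a compact set $\Omega_0\ni\vartheta_0$ and constants
$\omega_0,K_0>0$ and $\rho\in(0,1)$ such that, on $\Omega_0$, all components of
$\mu_t$ and $\widetilde\mu_t$ are at least $\omega_0$, and
$|\widetilde\mu_t-\mu_t|\le K_0\rho^{t-1}$.

\item[A2] $\mathcal H_0$ holds with $\varphi_0\in\Phi_0\subset\Phi$. On $\Phi_0$,
the map $\varphi\mapsto L_\varphi(u)$ is of class $C^2$ and the derivatives
$\partial^2L_\varphi(u)/\partial\varphi_j\partial u_i$ are continuous. The
functions $\sup_{\Phi_0}|\partial L_\varphi/\partial\varphi_j|$ and
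$\sup_{\Phi_0}|\partial^2L_\varphi/\partial\varphi_j\partial\varphi_k|$ belong to
$H$.

\item[A3] There are strictly stationary, square integrable martingale differences
$m_t=(m_{t,1}^\top,m_{t,2}^\top)^\top$, relative to the filtration
$\mathcal F^\eps_t=\sigma\{\eps_s,\ s\le t\}$, such that
\[
\sqrt T\begin{pmatrix}\what\vartheta_T-\vartheta_0\\
\what\varphi_T-\varphi_0\end{pmatrix}
=\frac1{\sqrt T}\sum_{t=1}^Tm_t+\op(1).
\]

\item[A4] The map $\vartheta\mapsto\mu(\vartheta;\cdot)$ is of class $C^2$ in the
interior of $\Omega_0$. The variables $|x_t|$ and
$\eps_{t,j}|\partial_k\log\mu_{t,j}(\vartheta_0)|$ are integrable. For some
neighbourhood $U_0$ of $\vartheta_0$,
\begin{equation}\label{eq:A4}
\Ee\Bigl\{|x_t|^2\sup_{U_0}|\partial_k\mu_{t,j}\,\partial_l\mu_{t,j}|\Bigr\}<\infty,
\qquad
\Ee\Bigl\{x_{t,j}\sup_{U_0}|\partial_k\partial_l\mu_{t,j}|\Bigr\}<\infty .
\end{equation}

\item[A5] $\int_{\R^d_+}|u|^4W(u)\dd u<\infty$.
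\end{itemize}

Two conventions are implicit in \citet{HM}, and we keep them. First, $\vartheta_0$
and $\varphi_0$ are interior points of $\Omega_0$ and $\Phi_0$, as their Taylor
expansions presuppose.\footnote{If $\Phi_0$ is convex and contains
$\what\varphi_T$, then $\varphi_0$ may also lie on its boundary. It suffices to
restrict $\varphi$ to $\Phi_0$ in all the balls used below.} Second, the
stationarity in A3 is joint with $\{\eps_t\}$. Their proof uses this, and without
it the covariance in the theorem could depend on $t$.

Our proof uses A1, A2 and A4 only through the next two conditions, which follow
from them by Lemma~\ref{lem:AB}. It does not use A5. The symbol
$\nabla_\vartheta$ denotes the $d\times K$ Jacobian matrix.
\begin{itemize}
\item[B1] The process $\{x_t\}$ satisfies \eqref{vMEM} and is strictly stationary
and ergodic. On an open ball $U$ centred at $\vartheta_0$, the functions $\mu_t$
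and $\widetilde\mu_t$ have positive components, $\mu_t$ is of class $C^1$, and
$\sum_{t\ge1}|\log\widetilde\mu_t-\log\mu_t|\le C$ for a finite random variable
$C$. The variable $M_t=\sup_U|\nabla_\vartheta\log\mu_t|$ is square integrable.

\item[B2] $\mathcal H_0$ holds. On an open ball $V$ centred at $\varphi_0$, the
map $\varphi\mapsto L_\varphi(u)$ is of class $C^1$ for every $u$. The function
$g(u)=\sup_V|\dot L_\varphi(u)|$ belongs to $H$.
\end{itemize}

Define
\begin{align*}
\Gamma(u)&=\Ee\bigl[\e^{-u^\top\eps_t}\,\mathrm{diag}\{\eps_t\}\,
\nabla_\vartheta\log\mu_t(\vartheta_0)\bigr],\\
\delta_t(u)&=\e^{-u^\top\eps_t}-L_{\varphi_0}(u)+u^\top\Gamma(u)\,m_{t,1}
-\dot L_{\varphi_0}(u)^\top m_{t,2}.
\end{align*}
Since
$\nabla_\vartheta\log\mu_t=[\mathrm{diag}\{\mu_t\}]^{-1}\nabla_\vartheta\mu_t$, the
matrix $\Gamma(u)$ is the one in \citet{HM}. It is finite under B1, because
$\eps_{t,j}\e^{-u^\top\eps_t}\le1/u_j$.

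\begin{theorem}\label{th1}
Suppose that A1--A5 hold or, more generally, that B1, B2 and A3 hold. Then, as
$T\to\infty$,
\[
S_{T,W}\Dto\int_{\R^d_+}Z(u)^2\,W(u)\dd u,
\]
where $Z$ is a centred measurable Gaussian process with
$\Ee Z(u)Z(v)=\Ee\,\delta_1(u)\delta_1(v)$ for $u,v\in\R^d_+$.
\end{theorem}

Under A1--A5 this is Theorem~1 of \citet{HM}. To see what the more general form
adds, take $\mu_t(\vartheta)=\alpha_0+\sum_{j=1}^pA_jx_{t-j}$, for which they obtain
A4 from $\Ee|x_t|^4<\infty$. Suppose that all entries of $\vartheta_0$ are positive
and the initial values are non-negative. Each $\mu_{t,j}$ is linear in $\vartheta$
with non-negative coefficients, so $0\le\partial_k\log\mu_{t,j}\le1/\vartheta_k$
near $\vartheta_0$, a bound familiar from GARCH theory \citep{FZ}. Also
$\widetilde\mu_t=\mu_t$ for $t>p$. Hence B1 holds for every stationary ergodic
solution, with no moment condition on $x_t$. Assumption A3 must still be checked
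for the estimators in use.

The same Lipschitz bound gives the limit under alternatives. The following
statement contains Theorem~2 of \citet{HM}.

\begin{theorem}\label{th2}
Suppose that A1 and A4 hold or, more generally, that B1 holds. If
$\what\vartheta_T\Pto\vartheta_0$ and
$\sup_u|L_{\what\varphi_T}(u)-L_{\varphi_A}(u)|\Pto0$ for some $\varphi_A\in\Phi$,
then
\[
S_{T,W}/T\Pto\|L_\eps-L_{\varphi_A}\|_W^2,\qquad\text{where }
L_\eps(u)=\Ee\,\e^{-u^\top\eps_1}.
\]
\end{theorem}

\section{Conclusion}\label{sec:concl}

The null limit of $S_{T,W}$ follows from a Lipschitz bound on the logarithmic
scale, one first-order expansion and Parseval's identity. The argument also shows
that all conditions on second or mixed derivatives, and the fourth moment of the
weight function, can be dropped from the theorem.

\section*{Appendix: Proofs}

We use two classical facts about a real, strictly stationary and ergodic sequence
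$\{\xi_t\}$ with $\Ee\xi_1^2<\infty$. By the mean ergodic theorem,
$T^{-1}\sum_{t=1}^T\xi_t\to\Ee\xi_1$ in mean square. If the $\xi_t$ are also
martingale differences, then
$T^{-1/2}\sum_{t=1}^T\xi_t\Dto\mathcal N(0,\Ee\xi_1^2)$ by the central limit
theorem of \citet{Bill} and \citet{Ibr}. Suprema over parameters are measurable,
since the functions involved are continuous in the parameters.

For $u\in\R^d_+$ and $y\in\R^d$ put
\[
\ell_t(u,y)=\e^{-s},\qquad\text{where } s=s_1+\dots+s_d,\quad
s_j=u_jx_{t,j}\e^{-y_j}\ge0 .
\]
Thus
$\e^{-u^\top\what\eps_t}=\ell_t(u,\log\widetilde\mu_t(\what\vartheta_T))$ and
$\e^{-u^\top\eps_t}=\ell_t(u,\log\mu_t(\vartheta_0))$. Since
$\partial\ell_t/\partial y_j=s_j\e^{-s}$,
\begin{equation}\label{eq:key}
|\nabla_y\ell_t(u,y)|\le s\e^{-s}\le1 .
\end{equation}
So $\ell_t(u,\cdot)$ is $1$-Lipschitz, for every $u$ and every value of $x_t$.

\begin{lemma}\label{lem:AB}
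A1 and A4 imply B1, and A2 implies B2.
\end{lemma}

\begin{proof}
For B2, take any ball $V\subset\Phi_0$ centred at $\varphi_0$. For B1, take
$U\subset U_0\cap\Omega_0$. The logarithm is $\omega_0^{-1}$-Lipschitz on
$[\omega_0,\infty)$. Hence we may take $C=K_0/\{\omega_0(1-\rho)\}$, and
$M_t\le N_t/\omega_0$ with $N_t=\sup_U|\nabla_\vartheta\mu_t|$. The variable $N_t$
is $\mathcal F_{t-1}$-measurable, and
$\Ee(|x_t|^2\mid\mathcal F_{t-1})\ge|\mu_t(\vartheta_0)|^2\ge\omega_0^2$ by
\eqref{vMEM} and Jensen's inequality. So
$\omega_0^2\,\Ee N_t^2\le\Ee\{|x_t|^2N_t^2\}$, which is finite by the first
condition in \eqref{eq:A4} with $k=l$.
\end{proof}

\begin{lemma}\label{lem:lin}
Let $Z_T=T^{-1/2}\sum_{t=1}^T\delta_t$. Under B1, B2 and A3, we have
$\Ee\|\delta_1\|_W^2<\infty$ and
\[
\bigl\|\sqrt T\,(\what L_T-L_{\what\varphi_T})-Z_T\bigr\|_W=\op(1).
\]
\end{lemma}

\begin{proof}
Collect $\vartheta$ and $\varphi$ in one vector $\theta\in U\times V$, and put
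\[
f_t(u,\theta)=\ell_t\bigl(u,\log\mu_t(\vartheta)\bigr)-L_\varphi(u).
\]
By \eqref{eq:key} and the chain rule, the gradient $\dot f_t$ with respect to
$\theta$ is continuous in $\theta$ and satisfies
\begin{equation}\label{eq:env}
|\dot f_t(u,\theta)|\le M_t+g(u).
\end{equation}
Let $D(u)=\Ee\dot f_1(u,\theta_0)$. Then $|D|\in H$ by \eqref{eq:env}. At
$\theta_0$ we have $s_j=u_j\eps_{t,j}$, so the two blocks of $D(u)$ are
$\Gamma(u)^\top u$ and $-\dot L_{\varphi_0}(u)$. Therefore
\begin{equation}\label{eq:delta}
\delta_t(u)=f_t(u,\theta_0)+D(u)^\top m_t .
\end{equation}
As $|f_t|\le1$, this gives $\Ee\|\delta_1\|_W^2<\infty$.

Let $\Theta_T=\{\theta:|\theta-\theta_0|\le T^{-1/4}\}$, with $T$ so large that
$\Theta_T\subset U\times V$, and put
\[
R_T(u)=\sup_{\theta\in\Theta_T}
\Bigl|\frac1T\sum_{t=1}^T\dot f_t(u,\theta)-D(u)\Bigr| .
\]
The sequence $\{\dot f_t\}$ is stationary and ergodic, being a fixed function of
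$(x_t,x_{t-1},\dots)$. Adding and subtracting $\dot f_t(u,\theta_0)$, we get from
Jensen's inequality and stationarity that
\[
\Ee R_T(u)^2\le
2\,\Ee\sup_{\theta\in\Theta_T}\bigl|\dot f_1(u,\theta)-\dot f_1(u,\theta_0)\bigr|^2
+2\,\Ee\Bigl|\frac1T\sum_{t=1}^T\dot f_t(u,\theta_0)-D(u)\Bigr|^2 .
\]
Whenever $g(u)<\infty$, the first term tends to zero by \eqref{eq:env} and
dominated convergence, and the second by the mean ergodic theorem. Moreover,
\eqref{eq:env} gives $\Ee R_T(u)^2\le4\,\Ee\{M_1+g(u)\}^2$, which is integrable
against $W$. Dominated convergence in $u$ now yields
\begin{equation}\label{eq:R}
\Ee\|R_T\|_W^2\to0 .
\end{equation}

Put $\Delta_T=\sqrt T(\what\theta_T-\theta_0)$. Martingale differences are
orthogonal, so A3 gives $\Delta_T=\Op(1)$. In particular
$\what\theta_T\in\Theta_T$ with probability tending to one. On this event,
\eqref{eq:key} and B1 show that $\what L_T(u)-L_{\what\varphi_T}(u)$ differs from
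$T^{-1}\sum_{t=1}^Tf_t(u,\what\theta_T)$ by at most $C/T$. The mean value theorem,
applied to this last average, gives
\[
\Bigl|\sqrt T\bigl\{\what L_T(u)-L_{\what\varphi_T}(u)\bigr\}
-\frac1{\sqrt T}\sum_{t=1}^Tf_t(u,\theta_0)-D(u)^\top\Delta_T\Bigr|
\le\frac C{\sqrt T}+R_T(u)\,|\Delta_T|
\]
for all $u$. By \eqref{eq:R}, the norm of the right side in $H$ is $\op(1)$. By A3
and $|D|\in H$, replacing $\Delta_T$ on the left by $T^{-1/2}\sum_{t=1}^Tm_t$ adds
an error whose norm is also $\op(1)$. In view of \eqref{eq:delta}, this proves the
lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th1}]
By Lemma~\ref{lem:AB} we may assume B1, B2 and A3. Lemma~\ref{lem:lin} gives
$S_{T,W}^{1/2}=\|Z_T\|_W+\op(1)$, so it suffices to show that
$\|Z_T\|_W^2\Dto\|Z\|_W^2$.

The vector $m_0$ is a measurable function of $(\eps_0,\eps_{-1},\dots)$. By
stationarity, $m_t$ is almost surely the same function of
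$(\eps_t,\eps_{t-1},\dots)$, so $\{(\eps_t,m_t)\}$ is ergodic. For $h\in H$, the
variable $\langle\delta_t,h\rangle$ is a centred function of $\eps_t$ plus a linear
function of $m_t$. These variables are therefore stationary ergodic martingale
differences, with finite variance $\sigma^2(h)=\Ee\langle\delta_1,h\rangle^2$. The
variable $\langle Z,h\rangle$ is centred normal with the same
variance.\footnote{This is standard. By Fubini's theorem, $\langle Z,h\rangle$ has
variance $\sigma^2(h)$ and is orthogonal to every square integrable variable that
is orthogonal to all $Z(u)$. So it lies in the closed linear span of the $Z(u)$.
A measurable version of $Z$ is $Z(u)=\sum_k\Ee\{\delta_1(u)\eta_k\}\,\zeta_k$,
where $\{\eta_k\}$ is an orthonormal basis of $L^2(\sigma\{\eps_1,m_1\})$ and the
$\zeta_k$ are independent standard normal variables.} The central limit theorem
and orthogonality give
\begin{equation}\label{eq:clt}
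\langle Z_T,h\rangle\Dto\langle Z,h\rangle,\qquad
\Ee\langle Z_T,h\rangle^2=\Ee\langle Z,h\rangle^2=\sigma^2(h)
\quad\text{for all }T .
\end{equation}

Let $\{e_k\}$ be an orthonormal basis of $H$, and put
$Q_n(z)=\sum_{k\le n}\langle z,e_k\rangle^2$. By \eqref{eq:clt} and the
Cram\'er--Wold device, $Q_n(Z_T)\Dto Q_n(Z)$ for each $n$. By \eqref{eq:clt} and
Parseval's identity, the non-negative variables $\|Z_T\|_W^2-Q_n(Z_T)$ and
$\|Z\|_W^2-Q_n(Z)$ both have mean $\sum_{k>n}\sigma^2(e_k)$. Hence, for every
bounded $1$-Lipschitz function $\psi:\R\to\R$,
\[
\limsup_{T\to\infty}\bigl|\Ee\psi(\|Z_T\|_W^2)-\Ee\psi(\|Z\|_W^2)\bigr|
\le2\sum_{k>n}\sigma^2(e_k).
\]
The right side tends to zero as $n\to\infty$, because
$\sum_k\sigma^2(e_k)=\Ee\|\delta_1\|_W^2<\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th2}]
By Lemma~\ref{lem:AB} we may assume B1. Let
$L_T(u)=T^{-1}\sum_{t=1}^T\e^{-u^\top\eps_t}$. With probability tending to one,
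$\what\vartheta_T\in U$, and then \eqref{eq:key} gives
\[
\sup_u|\what L_T(u)-L_T(u)|\le\frac CT
+|\what\vartheta_T-\vartheta_0|\,\frac1T\sum_{t=1}^TM_t=\op(1).
\]
By independence, $\Ee\|L_T-L_\eps\|_W^2\le T^{-1}\int W(u)\dd u$. By assumption,
$\|L_{\what\varphi_T}-L_{\varphi_A}\|_W=\op(1)$. The triangle inequality in $H$
completes the proof.
\end{proof}

\end{document}
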